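# A Minimax Comparison of Expected and Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning (RL) often outperforms expected RL under non-linear function approximation. The general guarantees offered to explain this assume Bellman completeness, and they improve sample complexity only polynomially. We drop completeness and characterize what any family of linear return statistics is worth to a learner with a realizable class and bounded coverage. The return that can be guaranteed is the smallest conditional value at risk consistent with the statistics of the optimal return, at a level exponentially small in the horizon. We prove upper and lower bounds, offline and online, that agree up to logarithmic factors in this exponent. When the optimal return is deterministic, distributional RL is always sample-efficient. Given the means of the same hypotheses, every expected RL algorithm can require exponentially many episodes online and can fail with any amount of offline data. For terminal rewards, a categorical representation keeps this advantage under small noise, while no fixed number of moments does.

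## Introduction

Distributional RL predicts the law of the return where expected RL predicts its mean (Bellemare, Dabney, and Munos 2017). Lyle, Castro, and Bellemare (2019) asked why this should help an agent that only wants a large mean. They proved that many tabular and linear updates of the two kinds produce identical means, and that non-linear updates need not. What is gained in the non-linear case was left open. One can look for three kinds of answer.

1. **Easier optimization:** a distributional loss may train a given model better.
2. **Faster rates:** distributions may save data on problems that expected RL already solves.
3. **More solvable problems:** distributions may make learning possible where no expected RL algorithm succeeds.

The strongest general results so far are of the second kind. Wang et al. (2023; 2024) improve the rate $n^{-1/2}$ to as fast as $n^{-1}$. They assume distributional Bellman completeness, meaning that the function class is closed under distributional Bellman updates. The accompanying lower bounds concern particular losses (Wang, Kallus, and Sun 2024), and mean-based methods recover part of the gain (Ayoub et al. 2024; Jia, Qian, et al. 2024).

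Completeness is a demanding assumption for a non-linear class, and expected RL cannot simply do without it. Realizability and coverage alone are insufficient offline (Foster et al. 2022; Jia, Rakhlin, et al. 2024). Known remedies add stronger coverage (Xie and Jiang 2021), a model of density ratios (Zhan et al. 2022), or a simulator with resets (Mhammedi, Foster, and Rakhlin 2024).

In this paper we give an answer of the third kind. Return distributions can replace completeness, up to an error that we characterize. To our knowledge, this yields the first superpolynomial separation in sample complexity between distributional RL and all expected RL algorithms.

## Background

We consider an episodic MDP with finitely many actions and finite state layers $\mathcal X_1=\{x_1\},\dots,\mathcal X_H$, followed by a terminal state. Rewards are non-negative, and the total reward from any state onward is at most 1. We call rewards *terminal* if they vanish before layer $H$.

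We write $Z^\pi(x,a)$ for the law of the return, $d_h^\pi$ for the law of $(x_h,a_h)$, and $\bar\nu$ for the mean of a law $\nu$. The *error* of a policy, or of a mixture of policies, is $V^*(x_1)-V^\pi(x_1)$.

A *hypothesis* $f$ consists of a law $Z_f(x,a)$ on $[0,1]$ for every state-action pair, and a deterministic policy $\pi_f$ that is greedy for the means of these laws. A class $\mathcal F$ of $N$ hypotheses is *realizable* if, for some $f^*\in\mathcal F$, the policy $\pi_{f^*}$ is optimal and $Z_{f^*}=Z^{\pi_{f^*}}$. We call $\nu^*=Z_{f^*}(x_1,\pi_{f^*}(x_1))$ the *optimal return*. The other hypotheses may be arbitrarily wrong.

We use the two standard coverage models.

- **Offline.** For each $h$, the learner receives $n$ independent transitions $(x,a,r,x')$ with $(x,a)\sim\mu_h$. The instance has *concentrability* $C$ if $d_h^{\pi_f}\le C\mu_h$ for all $f$ and $h$.
- **Online.** The learner plays $n$ episodes. The instance has *coverability* $C$ if the same inequalities hold for some distributions $\mu_h$, which the learner neither knows nor samples (Xie et al. 2023).

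Following Rowland et al. (2019), we describe a representation by the statistics it retains.

**Definition 1 (Statistics).** Let $\Psi$ be a set of bounded measurable functions on $[0,1]$ whose span contains $z\mapsto z$. We write $\nu\overset{\Psi}{=}\nu'$ if $\int\psi\,d\nu=\int\psi\,d\nu'$ for all $\psi\in\Psi$.

Examples are the mean, the first $m$ moments, and the full distribution, for which $\Psi$ contains all bounded measurable functions. The *categorical* statistics are the hat functions on the grid $\{0,\Delta,\dots,1\}$. They record the Cramér projection $\Pi\nu$ used by C51, which splits each point mass between its neighbouring atoms and preserves the mean (Lyle, Castro, and Bellemare 2019, Proposition 1).

**Definition 2 (Shortfall).** For $\alpha\in(0,1]$, let
$$c^\Psi_\alpha(\nu)=\inf\big\{\bar\beta:\ \alpha\beta+(1-\alpha)\rho\overset{\Psi}{=}\nu\big\},\qquad D^\Psi_\alpha(\nu)=\bar\nu-c^\Psi_\alpha(\nu),$$
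where $\beta$ and $\rho$ range over laws on $[0,1]$.

For the full distribution, $c_\alpha$ is the conditional value at risk $\mathrm{CVaR}_\alpha$, the mean of the worst $\alpha$-fraction of outcomes. In general it is the worst-case CVaR over laws with the given statistics, a type of quantity studied in robust optimization (Zhu and Fukushima 2009). The *shortfall* $D_\alpha^\Psi$ is non-negative and non-increasing in $\alpha$.

A law $\nu$ is $\sigma$-sub-Gaussian if $\int e^{\lambda(\bar\nu-z)}d\nu(z)\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**Proposition 1.**

1. *For the mean, $D_\alpha(\nu)=\bar\nu$ whenever $\bar\nu\le1-\alpha$.*
2. *For the first $m$ moments, let $\nu$ be uniform on $[\frac12-w,\frac12+w]$, where $0<w\le\frac12$. Then $D_\alpha(\nu)=\frac12$ whenever $\alpha\le(w/4)^m$.*
3. *For the full distribution, every $\sigma$-sub-Gaussian law has $D_\alpha\le\sigma\sqrt{2\ln(1/\alpha)}$. If $\alpha\le\frac12$, some such law has $D_\alpha\ge\frac14\min\{1,\sigma\sqrt{\ln(1/\alpha)}\}$.*
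4. *The categorical shortfall exceeds that of the full distribution by at most $\Delta$.*

All proofs appear after the references.

## The Falsification Method

We compare learners by the information they receive, as Sun et al. (2019) did for model-based and model-free RL. A *$\Psi$-learner* is any algorithm that is given, for each $f\in\mathcal F$, the policy $\pi_f$ and the $\Psi$-statistics of every $Z_f(x,a)$. It observes states and rewards in full and has unlimited computation.

An *expectation learner* is given the means, and a *distribution learner* is given the laws. The two have the same number of hypotheses, with the same values and policies. Our question is: *how small an error can a $\Psi$-learner guarantee with a sample size independent of the number of states?*

**Mean errors can cancel.** A wrong value function may be too high on the states its policy visits and too low on other states in the data. If the class cannot tell these states apart, its temporal-difference errors average to zero.

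**Falsifications cannot cancel.** A prediction that the return is exactly $\frac12$ can be contradicted by a single transition. The probability of a contradiction is non-negative at every state. If it is small under the data, coverage makes it small under the policy.

To apply this idea to uncertain predictions, fix $p\in(0,1]$ and define
$$\alpha_h=p^{H+1-h},\qquad u_f(x)=c^\Psi_{\alpha_h}\big(Z_f(x,\pi_f(x))\big)\quad\text{for }x\in\mathcal X_h,$$
with $u_f=0$ at the terminal state. The information given to a $\Psi$-learner determines $u_f$. A transition $(x,a,r,x')$ *falsifies* $f$ if
$$a=\pi_f(x)\quad\text{and}\quad r+u_f(x')<u_f(x).$$

In all upper bounds we assume that **either $\Psi$ is the full distribution or rewards are terminal**. All lower bounds use terminal rewards.

**Proposition 2.** *From any state-action pair, the next transition falsifies $f^*$ with probability at most $p$. Moreover, every hypothesis $f$ satisfies*
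$$V^{\pi_f}(x_1)\ge u_f(x_1)-\sum_{h=1}^H\Pr\nolimits_{\pi_f}(\text{step }h\text{ falsifies }f).$$

The resulting algorithm uses $\delta\in(0,\frac12]$, $L=\ln(2NH/\delta)$ and $p=L/n$, where $n\ge L$.

> A hypothesis *survives* while it has been falsified at most $3L$ times in each layer. Select a survivor maximizing $u_f(x_1)$, or any hypothesis if none survives. Offline, output its policy. Online, repeat the selection before every episode, play the selected policy, and finally output the uniform mixture of the policies played.

Elimination by single transitions is familiar in deterministic systems (Wen and Van Roy 2013). Geometrically changing CVaR levels are related to the interpretation of CVaR as robustness to perturbed transitions (Chow et al. 2015). Here they allow such elimination under arbitrary stochastic dynamics, with a risk-neutral objective.

## Analysis of Statistical Differences

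We first show that the shortfall governs offline learning, then treat exploration, and finally compare representations.

### Offline learning

**Proposition 3.** *On every realizable instance with concentrability $C$, with probability at least $1-\delta$, the algorithm has error at most*
$$D^\Psi_\alpha(\nu^*)+\frac{7CHL}{n},\qquad\alpha=(L/n)^H.$$
*In particular, for $\varepsilon\in(0,1]$ and $n=\lceil7CHL/\varepsilon\rceil$, the error is at most $D^\Psi_\alpha(\nu^*)+\varepsilon$ with $\alpha=(\varepsilon/(8CH))^H$.*

The shortfall does not vanish as the sample grows. It is unavoidable, for every choice of statistics and every return law.

**Proposition 4.** *Fix $\Psi$, a law $\nu$ on $[0,1]$, and integers $A,q\ge2$ and $H\ge4$. For every $n$, every $\eta>0$ and every $\Psi$-learner, there is a realizable offline instance with $A$ actions, $A$ hypotheses and optimal return $\nu$ on which the expected error is at least*
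$$\Big(1-\frac1A\Big)\Big(1-\frac1q\Big)D^\Psi_\alpha(\nu)-\eta,\qquad\alpha=q^{-(H-3)}.$$
*The instance has concentrability $2A^2q$, even with respect to all policies.*

The same functional appears in both bounds. With $A=q$, the leading factor in the lower bound tends to one as $C$ grows. The exponent $\ln(1/\alpha)$ has order $H\ln C$ in the lower bound and $H\ln(CH/\varepsilon)$ in the upper bound.

### Online learning

**Proposition 5.** *On every realizable instance with coverability $C$, with probability at least $1-\delta$, the average error of the $n$ policies played is at most*
$$D^\Psi_\alpha(\nu^*)+4H\sqrt{\frac{CL\ln n}{n}}+\frac{2CH}{n},\qquad\alpha=(L/n)^H.$$

The offline lower bound uses data from states that no policy reaches. One might therefore hope that a learner collecting its own trajectories could avoid the shortfall. It cannot.

**Proposition 6.** *Fix $\Psi$, a law $\nu$ on $[0,1]$, and integers $q\ge2$ and $k,\ell\ge1$. Let $H=(\ell+2)(k+1)+1$. For every $n$, every $\eta>0$ and every $\Psi$-learner, there is a realizable online instance with two actions, $2^k$ hypotheses, coverability $4q$ and optimal return $\nu$ on which the expected error after $n$ episodes is at least*
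$$D^\Psi_\alpha(\nu)-2(n+1)(\ell+2)(3/4)^k-\eta,\qquad\alpha=q^{-\ell}.$$

Taking $k$ of order $\ln(nH/\eta)$ makes the middle term at most $\eta$. For horizons exceeding a constant multiple of this $k$, both online bounds have $\ln(1/\alpha)$ equal to $H$ up to logarithmic factors.

### Comparing representations

A deterministic return has shortfall zero under the full distribution. Under the mean, its shortfall can be its entire value.

**Corollary 1 (Distributions against means).** *Consider realizable instances whose optimal return is deterministic. Transitions, and the returns of other policies, may be arbitrarily random.*

1. *On every such instance, a distribution learner attains error $\varepsilon$ with probability $1-\delta$, using $O(CHL/\varepsilon)$ offline samples per layer or $\tilde O(CH^2L/\varepsilon^2)$ online episodes.*
2. *For every $n$, every expectation learner has expected error at least $1/9$ on some such offline instance with $H=4$, $N=2$ and $C=16$.*
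3. *If $n+1\le(4/3)^k/30$, every expectation learner has expected error at least $1/4$ on some such online instance with $H=3k+4$, $N=2^k$ and $C=8$.*

At constant accuracy, the online comparison is therefore $\tilde O(H^3)$ episodes against $2^{\Omega(H)}$. The next result describes how the advantage fades as the optimal return becomes noisy.

**Corollary 2 (Noisy returns).** *Suppose the optimal return is $\sigma$-sub-Gaussian. With $\lceil7CHL/\varepsilon\rceil$ offline samples per layer, a distribution learner has error at most*
$$\sigma\sqrt{2H\ln(8CH/\varepsilon)}+\varepsilon$$
*with probability $1-\delta$. For $C\ge16$, $H\ge4$ and any sample size, the worst-case expected error of every distribution learner is $\Omega(\min\{1,\sigma\sqrt{H\ln C}\})$.*

Finally, the choice of statistics matters.

**Corollary 3 (Categories against moments).** *Suppose rewards are terminal and the optimal return lies within $w\in(0,\frac12]$ of its mean. A categorical learner attains error $w+\Delta+\varepsilon$ with the sample sizes and confidence of Corollary 1(1). If*
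$$m\le\frac{H-3}{\log_2(4/w)},$$
*then for every $n$, every learner given $m$ moments has expected error at least $1/9$ on some such offline instance with $N=2$ and $C=16$.*

For fixed small $w$, a fixed number of atoms thus suffices at every horizon, whereas the number of moments must grow at least linearly with $H$.

## Discussion and Future Work

Our findings are as follows.

1. Under realizability and coverage, the worth of a representation is governed by the worst-case CVaR that it certifies.
2. When the optimal return is concentrated, distributional RL can do without Bellman completeness and expected RL cannot. The gap is exponential online and unbounded offline.
3. For terminal rewards, categorical statistics retain almost all of this benefit. Low-order moments do not.

The comparison is information-theoretic. Realizing a distribution is a stronger requirement than realizing its mean, and our results measure what that requirement buys. Our algorithm searches the hypothesis class, and we do not show that gradient training of C51 exploits the same mechanism.

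Two technical questions also remain. One is to close the logarithmic gaps in $\ln(1/\alpha)$. The other is whether the online separation persists when coverability is required of all policies, including those outside the class.

## Proofs of main results

### Proof of Proposition 1

(1) For $\alpha<1$, take $\beta=\delta_0$ and $\rho=\delta_{\bar\nu/(1-\alpha)}$. For $\alpha=1$, both sides are zero.

(2) Put $y=(z-\frac12)/w$ and $y_0=-1/(2w)$. With $P_i$ the Legendre polynomials, let
$$K(z)=\sum_{i=0}^m(2i+1)P_i(y_0)P_i(y).$$
By orthogonality, $\int gK\,d\nu=g(0)$ for every polynomial $g(z)$ of degree at most $m$.

The standard bounds $|P_i|\le1$ on $[-1,1]$ and $|P_i(y_0)|\le(2|y_0|)^i$ give $|K|\le(m+1)^2w^{-m}\le(4/w)^m$ on the support of $\nu$. Hence $(1-\alpha K)\nu$ is a non-negative measure of mass $1-\alpha$. Adding $\alpha\delta_0$ restores the first $m$ moments of $\nu$, so $c_\alpha(\nu)=0$.

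(3) Put $a=\ln(1/\alpha)$. If $\alpha\beta\le\nu$ as measures, Jensen's inequality gives
$$\lambda(\bar\nu-\bar\beta)\le\ln\int e^{\lambda(\bar\nu-z)}d\beta(z)\le a+\lambda^2\sigma^2/2.$$
Optimizing over $\lambda>0$ proves the upper bound.

For the lower bound, let $t=\min\{1,\sigma\sqrt a/2\}$ and $\nu=\alpha\delta_0+(1-\alpha)\delta_t$. Its shortfall is $(1-\alpha)t\ge t/2$. To see that $\nu$ is $\sigma$-sub-Gaussian, it suffices to show $\ln\mathbb Ee^{s(B-\alpha)}\le2s^2/a$ for $B\sim\mathrm{Bernoulli}(\alpha)$. For $s\ge a/2$, the left side is at most $s\le2s^2/a$. For $s<a/2$, it is at most
$$\alpha(e^s-1-s)\le s^2e^{-a/2}/2\le2s^2/a.$$

(4) If $\beta$ is feasible for the categorical statistics, then $\alpha\Pi\beta\le\Pi\nu$, and $\Pi\beta$ has mean $\bar\beta$. Couple $Y\sim\nu$ and $Y'\sim\Pi\nu$ so that $|Y-Y'|\le\Delta$. Reweight this coupling by $(d\Pi\beta/d\Pi\nu)(Y')$, which is at most $1/\alpha$. The new law $\beta'$ of $Y$ satisfies $\alpha\beta'\le\nu$ and has mean at most $\bar\beta+\Delta$. Thus $\mathrm{CVaR}_\alpha(\nu)\le\bar\beta+\Delta$. ∎

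### Proof of Proposition 2

Write $u=u_{f^*}$ and $Z(x)=Z_{f^*}(x,\pi_{f^*}(x))$. Only the action $\pi_{f^*}(x)$ can falsify $f^*$. Take this action at $x\in\mathcal X_h$, and let $E$ be the event $r+u(x')<u(x)$.

For each outcome $(r,x')$ in $E$, the conditional law of the return has the same $\Psi$-statistics as some mixture
$$\alpha_{h+1}\beta_{r,x'}+(1-\alpha_{h+1})\rho_{r,x'}\qquad\text{with}\quad\bar\beta_{r,x'}<u(x).\tag{1}$$
There are three cases.

- If $h=H$, then $\alpha_{H+1}=1$ and we take $\beta_{r,x'}=\delta_r$.
- If $h<H$ and rewards are terminal, then $r=0$ and (1) follows from the definition of $u(x')$.
- If $h<H$ and $\Psi$ is the full distribution, split $Z(x')$ into its lower $\alpha_{h+1}$-tail and the remainder, and shift both by $r$.

Now average over outcomes, using (1) on $E$ and the true conditional law elsewhere. The result has the same statistics as $Z(x)$. It contains a component of mass $\alpha_{h+1}\Pr(E)$ whose mean is less than $u(x)$.

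If $\Pr(E)\ge p$, this mass is at least $\alpha_h$. Moving any excess into the other component gives $c^\Psi_{\alpha_h}(Z(x))<u(x)$, a contradiction. This proves the first claim.

For the second, consider a trajectory of $\pi_f$ that never falsifies $f$. Summing $r_h\ge u_f(x_h)-u_f(x_{h+1})$ shows that its return is at least $u_f(x_1)$. Other trajectories have non-negative return, and $u_f(x_1)\le1$. A union bound completes the proof. ∎

### Proof of Propositions 3 and 5

Let $g_f(x,a)\in[0,1]$ be the probability that a transition from $(x,a)$ falsifies $f$. Fix $f$ and $h$. Let $I_t$ indicate that the $t$-th layer-$h$ transition falsifies $f$, and let $P_t$ be its probability given the earlier samples or episodes.

The exponentials of
$$\sum_{t\le T}\big(I_t-(e-1)P_t\big)\qquad\text{and}\qquad\sum_{t\le T}\big((1-e^{-1})P_t-I_t\big)$$
are non-negative supermartingales. By Ville's inequality and a union bound, with probability $1-\delta$ both sums are at most $L$ for all $f$, $h$ and $T$. We work on this event.

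By Proposition 2, $f^*$ is falsified at most $(e-1)np+L\le3L$ times per layer, so it always survives. Any hypothesis surviving at time $T$ satisfies
$$\sum_{t\le T}P_t\le\frac{4L}{1-e^{-1}}\le7L.\tag{2}$$
A selected hypothesis $f$ has $u_f(x_1)\ge u_{f^*}(x_1)$. Proposition 2 therefore bounds its error by
$$D^\Psi_{p^H}(\nu^*)+\sum_h\mathbb E_{d_h^{\pi_f}}[g_f].\tag{3}$$

*Offline.* Here $P_t=\mathbb E_{\mu_h}[g_f]$. By (2), each summand in (3) is at most $7CL/n$. For $n=\lceil7CHL/\varepsilon\rceil$ we have $L/n\ge\varepsilon/(8CH)$. This proves Proposition 3.

*Online.* We use the coverability argument of Xie et al. (2023). Fix $h$, let $f_t$ be the hypothesis selected in episode $t$, and put $d_t=d_h^{\pi_{f_t}}$ and $S_t=\sum_{j<t}d_j$. With $z$ ranging over state-action pairs, (2) says that $\sum_zS_t(z)g_{f_t}(z)\le7L$.

We bound $\sum_{t,z}d_t(z)g_{f_t}(z)$, ignoring pairs with $\mu_h(z)=0$, which are never visited. Since $d_t\le C\mu_h$, the terms with $S_t(z)<C\mu_h(z)$ contribute at most $2C$ in total.

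For the remaining terms, $d_t/S_t\le1$, so $d_t/S_t\le2\ln(S_{t+1}/S_t)$. For each $z$, these ratios sum to at most $2\ln n$. By Cauchy–Schwarz, the remaining terms contribute at most
$$\Big(\sum\frac{d_t(z)^2}{S_t(z)}\Big)^{1/2}\Big(\sum S_t(z)g_{f_t}(z)^2\Big)^{1/2}\le\sqrt{2C\ln n}\,\sqrt{7Ln}.$$
Summing over $h$ and averaging (3) over episodes proves Proposition 5. ∎

### A decomposition used in both lower bounds

Let $\alpha=q^{-\ell}$. We may assume $D_\alpha^\Psi(\nu)>0$, since otherwise the constructions below can use $\beta=\rho=\nu$ and the error bounds are trivial. Choose a feasible pair $\beta,\rho$ in Definition 2 with
$$\bar\beta<\bar\nu\qquad\text{and}\qquad\bar\nu-\bar\beta\ge D^\Psi_\alpha(\nu)-\eta/2.$$
For $0\le j\le\ell$, define $\nu_j=q^{j-\ell}\beta+(1-q^{j-\ell})\rho$. Then
$$\nu_0\overset{\Psi}{=}\nu,\qquad\nu_\ell=\beta,\qquad\nu_j=\tfrac1q\nu_{j+1}+\big(1-\tfrac1q\big)\rho\ \ (j<\ell),\qquad\bar\nu_j\le\bar\nu\le\bar\rho.\tag{4}$$

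### Proof of Proposition 4

Hiding a random subset of states, with compensation from uncovered states, is due to Foster et al. (2022). Compounding such an effect over layers appears in Jia, Rakhlin, et al. (2024). Our construction must also preserve arbitrary statistics and a prescribed optimal return.

**States.** Put $\ell=H-3$. Each action at $x_1$ enters its own branch, and later actions have no effect. An unknown branch $\theta$ is good, and the others are bad.

A branch consists of *cells*. It has an entry cell in layer 2, and cells $c_{h-3}$, $W_h$ and $U_h$ in each layer $h\ge3$. Every cell has states $(i,b)\in[S]\times\mathbb Z_q$, where $S$ is large. Given a key $\kappa:[S]\to\mathbb Z_q$, call $(i,b)$ *marked* if $b=\kappa(i)$. Every transition into a cell lands on a uniformly random marked state.

**Dynamics.** The cell $W_h$ leads to $W_{h+1}$, and $U_h$ leads to $U_{h+1}$. The other transitions are as follows.

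| From | Good branch | Bad branch |
|---|---|---|
| entry | $W_3$ if marked, otherwise $c_0$ | $W_3$ with probability $1/q$, otherwise $c_0$ |
| $c_j$, $j<\ell$ | $c_{j+1}$ with probability $1/q$, otherwise $U_{j+4}$ | $c_{j+1}$ if marked, otherwise $U_{j+4}$ |

In layer $H$, the reward has law $\beta$ in $c_\ell$ and law $\nu$ in $W_H$. In $U_H$ it has law $\rho$ in the good branch and $\beta$ in bad branches.

**The class.** By (4), every state of $c_j$ in the good branch has return law $\nu_j$. The entry states of that branch have law $\nu$ if marked and $\nu_0$ otherwise.

In a bad branch, every state of $c_j$ has law $\beta$, and every entry state has law $\frac1q\nu+(1-\frac1q)\beta$. Thus action $\theta$ is optimal and has return $\nu$. Every other initial action loses $(1-1/q)(\bar\nu-\bar\beta)$.

For a given key, take one hypothesis for each value of $\theta$, consisting of the policy that always plays $\theta$ and its return laws in that MDP. This class is realizable. Since $\nu_0\overset{\Psi}{=}\nu$, the information given to a $\Psi$-learner depends on neither $\kappa$ nor the true $\theta$.

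**Coverage.** Let $\mu_1$ be uniform over actions. For $h\ge2$, let $\mu_h$ be uniform over all state-action pairs of layer $h$ outside the cells $U_h$. Each such pair has mass at least $1/(2A^2qS)$.

Every policy visits only marked states after the first step, and never reaches a cell $U_h$. It visits each state with probability at most $1/S$. Concentrability is therefore at most $2A^2q$.

**Indistinguishability.** Draw $\theta$ and $\kappa$ independently and uniformly. The data involve at most $2nH$ independent uniform indices $i$, counting source and successor states. They are distinct except with probability at most $2n^2H^2/S$.

Condition on distinct values of these indices. The corresponding key entries are independent and uniform. Each source state is then marked with probability $1/q$, independently of its observed value $b$ and of all other samples. Each successor's value $b$ is independent uniform noise.

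After averaging over marks, the two columns of the table coincide. Rewards in $U_H$ are never observed. The conditional law of the data therefore does not depend on $\theta$, and the expected error is at least
$$\Big(1-\frac1A-\frac{2n^2H^2}{S}\Big)\Big(1-\frac1q\Big)(\bar\nu-\bar\beta).$$
Take $S\ge4n^2H^2/\eta$, and fix a pair $(\theta,\kappa)$ whose error is at least this average. ∎

### Proof of Proposition 6

We give each hypothesis its own coordinate of the state. The true coordinate behaves observably like the others unless the learner follows its policy for $k$ consecutive steps.

**States.** Let $N=2^k$. After $x_1$, a state specifies three quantities for each $f\in[N]$:

- a *status*, which is open, safe or lucky;
- a *mark* $b_f\in\mathbb Z_q$;
- a *label* $a_f\in\{0,1\}$.

The state also contains an index $i\in[S]$. The labels and the index are redrawn independently and uniformly at every step.

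Given a key $\kappa:[S]\to\mathbb Z_q^N$, the state is presented as its layer, statuses, labels, index and masked marks $b+\kappa(i)$. For a fixed key this presentation is a bijection, so the process below is a fully observed MDP. The policy $\pi_f$ plays $a_f$, and plays 0 at $x_1$.

**Dynamics.** Let $\theta\in[N]$ be the true coordinate. The first transition makes every coordinate open with mark 0. It is followed by stages $0,\dots,\ell+1$, each consisting of $k$ *tracking steps* and one *closing step*.

At a tracking step, coordinate $f$ keeps its status and mark if the action equals $a_f$. Otherwise it becomes open and receives a fresh uniform mark.

At a closing step the action has no effect. In stages $0,\dots,\ell$, safe and lucky coordinates keep their status, and open coordinates change independently as follows.

| | Stage 0 | Stages $1,\dots,\ell$ |
|---|---|---|
| $f=\theta$ | safe if $b_f=0$, otherwise open | open with probability $1/q$, otherwise lucky |
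| $f\ne\theta$ | safe if $b_f=1$, otherwise open | open if $b_f=0$, otherwise lucky |

All marks are then reset to 0. The closing step of stage $\ell+1$ pays the only reward. Its law is $\beta$, $\nu$ or $\rho$ according as coordinate $\theta$ is open, safe or lucky. Call this MDP $M_{\theta,\kappa}$.

**The class.** Backward induction using (4) gives the return law of $\pi_\theta$ in $M_{\theta,\kappa}$.

| Coordinate $\theta$ | Return law |
|---|---|
| safe | $\nu$ |
| lucky | $\rho$ |
| open in stage $j\ge1$ | $\nu_{j-1}$ |
| open in stage 0 | $\nu$ if $b_\theta=0$, otherwise $\nu_0$ |

Deviating at a tracking step makes the coordinate open. By (4), this never increases the mean. Hence $\pi_\theta$ is greedy for its own value function and is optimal. Its return from $x_1$ has law $\nu$.

Let hypothesis $f$ consist of $\pi_f$ and its return laws in $M_{f,\kappa}$. This class is realizable in every $M_{\theta,\kappa}$. The laws depend on marks only through a choice between $\nu$ and $\nu_0$. The information given to a $\Psi$-learner therefore depends on neither $\kappa$ nor $\theta$.

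**Coverage.** Fix $M_{\theta,\kappa}$, and let $\lambda_h$ be the layer-$h$ state law under uniformly random actions. Under that policy, the events $a=a_g$ are independent fair coin flips across coordinates and steps. Thus the status-mark pairs of different coordinates are independent under $\lambda_h$.

For $f\ne\theta$, the probability under $\lambda_h$ that coordinate $f$ is open with mark 0 is at least $1/q$. Indeed, it starts at 1. A tracking step changes it from $P$ to $P/2+1/(2q)$, and a closing step cannot decrease it.

Now run $\pi_f$ with $f\ne\theta$. Coordinate $f$ stays open with mark 0 throughout. For $g\ne f$, the events $a_f=a_g$ are again independent fair coin flips. The state law is therefore $\lambda_h$ conditioned on coordinate $f$ being open with mark 0, and so it is at most $q\lambda_h$. It follows that
$$\mu_h=\tfrac12\big(\lambda_h\times\mathrm{Unif}\{0,1\}\big)+\tfrac12d_h^{\pi_\theta}$$
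satisfies $d_h^{\pi_f}\le4q\mu_h$ for every $f$, including $f=\theta$.

**Indistinguishability.** Draw $\theta$ and $\kappa$ independently and uniformly, and run the learner's output for an additional episode $n+1$. Until an index repeats, each key entry used is fresh. Except with probability at most $(n+1)^2H^2/S$, the interaction can therefore be coupled to one in which the masked marks are independent uniform noise. Choose $S$ to make this probability at most $\eta/2$, and call the idealized process $M_\theta$.

Define a reference process $M_\varnothing$ in the same way, except that every coordinate follows the rule for $f\ne\theta$ and the reward always has law $\beta$. Let $E_f$ be the event that, in some stage of some episode, all $k$ tracking actions agree with the labels of $f$.

The observations in $M_f$ and $M_\varnothing$ can be coupled to agree until $E_f$ occurs. To see this, consider a stage containing a disagreement with $f$. At its closing step, coordinate $f$ is open and has a uniform mark that has influenced no observation. We may postpone drawing this mark until that step. The two closing rules then give the same law for the next status:

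- after stage 0, safe with probability $1/q$ and otherwise open;
- after stages $1,\dots,\ell$, open with probability $1/q$ and otherwise lucky.

The mark is then erased. In the last stage, a disagreement leaves $f$ open, so the reward has law $\beta$ in both processes. All other transitions are identical. Consequently, the expected return of episode $n+1$ in $M_f$ is at most
$$\bar\beta+\Pr\nolimits_\varnothing(E_f).\tag{5}$$

It remains to average this probability over $f$. Fix a stage of an episode in $M_\varnothing$, and let $Y_t$ count the coordinates that agree with its first $t$ actions. Their next labels are independent fair bits. Whichever action is chosen, with $B\sim\mathrm{Binomial}(Y_t,\frac12)$,
$$\mathbb E[Y_{t+1}\mid Y_t]\le\mathbb E\big[\max\{B,Y_t-B\}\mid Y_t\big]\le\frac{Y_t+\sqrt{Y_t}}2\le\frac{3Y_t+1}4.$$
Since $Y_0=N=2^k$, we obtain $\mathbb EY_k/N\le(3/4)^k+2^{-k}\le2(3/4)^k$. Summing over stages and episodes gives
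$$\frac1N\sum_f\Pr\nolimits_\varnothing(E_f)\le2(n+1)(\ell+2)(3/4)^k.$$

Combine this with (5), the coupling error $\eta/2$, and $\bar\nu-\bar\beta\ge D^\Psi_\alpha(\nu)-\eta/2$. The claimed bound holds on average over $(\theta,\kappa)$, and hence for some fixed pair. ∎

### Proofs of the corollaries

*Corollary 1.* A point mass has shortfall zero under the full distribution, so part 1 follows from Propositions 3 and 5. Under the mean, $D_{1/2}(\delta_{1/2})=\frac12$. Proposition 4 with $A=q=2$ and $H=4$ gives error at least $\frac18-\eta$. Proposition 6 with $q=2$ and $\ell=1$ gives error at least $\frac12-\frac15-\eta$. Take $\eta$ small.

*Corollary 2.* Combine Proposition 1(3) with Proposition 3 for the upper bound. For the lower bound, combine it with Proposition 4, using $A=2$ and $q=\lfloor C/8\rfloor$. Then $(H-3)\ln q=\Omega(H\ln C)$.

*Corollary 3.* A law supported within $w$ of its mean has shortfall at most $w$ under the full distribution. Propositions 1(4), 3 and 5 give the upper bounds. The condition on $m$ says that $2^{-(H-3)}\le(w/4)^m$. Proposition 1(2) and Proposition 4 with $A=q=2$ then give error at least $\frac18-\eta$, which exceeds $\frac19$ for small $\eta$. ∎
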